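\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\AS}{\mathfrak{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Inverse functions and nonlinear first order\\
partial differential equations in approximation\\
spaces of artificial neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximation spaces of Beneventano, Cheridito, Jentzen, and von Wurstemberger contain the sequences of functions which artificial neural networks (ANNs) approximate without the curse of dimensionality. They are known to be closed under flows of linear transport equations. We prove that they are closed under flows of fully nonlinear equations $\partial_tu+H(x,u,\nabla u)=0$, with $H$ convex in $\nabla u$, for as long as the solution stays continuously differentiable. The data satisfy dimension-independent Lipschitz conditions, and no quantitative assumption is made on the solution. Smooth nonconvex Hamiltonians are covered under a one-sided polynomial bound on the Hessian of the solution. The restriction in time is sharp: for one explicit equation, approximability at any time after the first shock would give ANNs of polynomial size for 3-SAT. We also prove an inverse function theorem for approximation spaces which requires no differentiability. It implies that a volume preserving bi-H\"older homeomorphism can be approximated without the curse of dimensionality if and only if its inverse can.
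\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) are now used to solve partial differential equations (PDEs) in dimensions which grid based methods cannot reach. For linear and semilinear parabolic PDEs this is supported by theorems which bound the required number of parameters by a polynomial in the dimension and the reciprocal accuracy (cf., e.g., \cite{GHJW,HJKN}). Beneventano et al.\ \cite{BCJW} recast such theorems as closure properties of \emph{approximation spaces}. They proved closure under sums, limits, and long compositions, and deduced closure under flows of linear transport PDEs (see also \cite{BCGJK}).

These operations are all explicit: the new function is obtained by evaluating given functions one after another. Many functions of interest are instead defined by an equation in $d$ unknowns. The inverse of a map is the basic example. The solution of a \emph{nonlinear} first order PDE is another, because the characteristic through a given point is determined by a two-point boundary value problem. In this article we prove closure under these two implicit operations. We first recall the spaces.

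\begin{definition}[ANNs]
An ANN with layer dimensions $l_0,\dots,l_L\in\N$ is a tuple $\Phi$ of affine maps $A_k\colon\R^{l_{k-1}}\to\R^{l_k}$, $1\le k\le L$. Its number of parameters is $\mathcal P(\Phi)=\sum_{k=1}^Ll_k(l_{k-1}+1)$. Its realization is $\mathcal R(\Phi)=A_L\circ\mathfrak r\circ A_{L-1}\circ\dots\circ\mathfrak r\circ A_1$, where $\mathfrak r$ applies the ReLU function $s\mapsto\max\{s,0\}$ to each coordinate.
\end{definition}

We write $\norm\cdot$ for the Euclidean norm and the induced operator norm, and $B_R$ for the closed ball of radius $R$ about the origin. A \emph{family} is a sequence $f=(f_d)_{d\in\N}$ of functions $f_d\in C(\R^{n_d},\R^{m_d})$, where $n_d$ and $m_d$ are bounded by a polynomial in $d$.

\begin{definition}[Approximation spaces]
For $\kappa\in[0,\infty)$ let $\AS_\kappa$ be the set of families $f$ for which there is $K\in\R$ such that for all $d\in\N$, $\varepsilon\in(0,1]$ some ANN $\Phi$ satisfies
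\[
\mathcal P(\Phi)\le Kd^K\varepsilon^{-K}
\qquad\text{and}\qquad
\sup_{x\in\R^{n_d}}\frac{\norm{f_d(x)-(\mathcal R(\Phi))(x)}}{1+\norm x^\kappa}\le\varepsilon .
\]
Let $\AS=\bigcup_{\kappa\ge0}\AS_\kappa$.
\end{definition}

For $n_d=d$, the set $\AS_\kappa$ is the space $\AS_{\kappa,0}$ of \cite{BCJW}. The next definition abbreviates a weak regularity condition.

\begin{definition}[Moderate families]
A family $f$ is moderate if there is $c\in[1,\infty)$ such that for all $d,R\in\N$, $x,x'\in B_R$ it holds that $\norm{f_d(x)}\le(2dR)^c$ and $\norm{f_d(x)-f_d(x')}\le(2dR)^c\norm{x-x'}^{1/c}$.
\end{definition}

Our first main result concerns the general scalar evolution equation of first order.

\begin{theorem}[Nonlinear first order flows]\label{thm:pde}
Let $T\in(0,\infty)$, $c\in[1,\infty)$. For $d\in\N$ let $H_d\in C^1(\R^d\times\R\times\R^d,\R)$ and $u_d\in C^1([0,T]\times\R^d,\R)$ satisfy
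\begin{equation}\label{eq:pde}
\partial_tu_d+H_d(x,u_d,\nabla_xu_d)=0,
\end{equation}
and let $g_d=u_d(0,\cdot)$. Assume that $(H_d)_{d\in\N},(g_d)_{d\in\N}\in\AS$, and assume for all $d\in\N$, $w=(x,z,p)$, $w'=(x',z',p')$ that
\begin{equation}\label{eq:data}
\begin{gathered}
|g_d(0)|+|H_d(0)|+\norm{\nabla H_d(0)}\le cd^c,\\
\norm{\nabla g_d(x)}\le c,\qquad
|\partial_zH_d(w)|\le c,\qquad
\norm{\nabla_xH_d(w)}\le c(1+\norm p),\\
\norm{\nabla g_d(x)-\nabla g_d(x')}\le c\norm{x-x'},\\
\norm{\nabla H_d(w)-\nabla H_d(w')}\le c(1+\norm p+\norm{p'})^c\norm{w-w'}.
\end{gathered}
\end{equation}
Let $t\in(0,T]$, and assume one of the following two conditions.
\begin{enumerate}[(a)]
\item The function $p\mapsto H_d(x,z,p)$ is convex for all $d$, $x$, $z$.
\item The functions $H_d$ and $u_d$ are $C^2$, the families $(\nabla^2H_d)_{d\in\N}$ and $(\nabla^2g_d)_{d\in\N}$ are moderate, and there are orthogonal matrices $S_d$ such that $\ip{S_dv}{\nabla_x^2u_d(t,x)v}\le cd^c\norm v^2$ for all $d\in\N$, $x,v\in\R^d$.
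\end{enumerate}
Then it holds for all $\kappa\in(1,\infty)$ that $(u_d(t,\cdot))_{d\in\N}\in\AS_\kappa$.
\end{theorem}

Theorem~\ref{thm:pde} follows from Propositions~\ref{prop:convex} and~\ref{prop:nonconvex} below. In case (a), the only assumption on the solution is that it is $C^1$. Its second derivatives may be exponentially large in $d$ or fail to exist. In optimal control this says that a continuously differentiable value function is free of the curse of dimensionality, even if the dynamics are nonlinear and the costs are not convex in the state. In case (b), the choices $S_d=\pm I$ cover solutions which are semiconcave or semiconvex with a polynomial constant. Diagonal matrices with entries $\pm1$ cover solutions which are semiconcave in one group of variables and semiconvex in the other.

Condition \eqref{eq:data} asks for one more derivative than the linear theorem in \cite{BCJW}, which also allows $\kappa=1$. For quasilinear equations, including scalar conservation laws, Lipschitz coefficients suffice as long as the solution is $C^1$ and moderate (cf.\ Proposition~\ref{prop:quasi}). The next theorem shows that the restriction to classical solutions is essential.

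\begin{theorem}[Sharpness]\label{thm:sharp}
Let $H_d(x,z,p)=\norm p^2/2$. There is $(g_d)_{d\in\N}\in\AS$ such that \eqref{eq:data} holds with $c=1$ and the viscosity solutions $u_d$ of \eqref{eq:pde} with $u_d(0,\cdot)=g_d$ have the following properties.
\begin{enumerate}[(i)]
\item They are $C^1$ on $[0,1)\times\R^d$, and $(u_d(t,\cdot))_{d\in\N}\in\AS$ for all $t<1$.
\item If $(u_d(t,\cdot))_{d\in\N}\in\AS$ for some $t>1$, then 3-SAT is decided by ANNs of polynomial size. If, in addition, the parameters of the approximating ANNs are bounded in modulus by $\exp((2d/\varepsilon)^{O(1)})$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{theorem}

Our second main result is an inverse function theorem. Its quantitative form is the tool for case (b) of Theorem~\ref{thm:pde}.

\begin{theorem}[Inverse functions]\label{thm:inverse}
Let $F_d\colon\R^d\to\R^d$, $d\in\N$, be homeomorphisms such that $(F_d)_{d\in\N}$ and $(F_d^{-1})_{d\in\N}$ are moderate. Assume that the image of Lebesgue measure under $F_d$ has a density $\mathfrak m_d\colon\R^d\to(0,\infty)$. Assume that there is $c\in[1,\infty)$ such that for all $d,R\in\N$, $v,v'\in B_R$ with $\norm{v-v'}\le(2dR)^{-c}$ it holds that
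\begin{equation}\label{eq:density}
\mathfrak m_d(v)\le(2dR)^c\,\mathfrak m_d(v').
\end{equation}
If $(F_d)_{d\in\N}\in\AS$, then $(F_d^{-1})_{d\in\N}\in\AS$.
\end{theorem}

Condition \eqref{eq:density} holds for volume preserving maps, for transport maps between measures with moderate log-densities, and for polynomially conditioned diffeomorphisms with moderate derivative (cf.\ Corollary~\ref{cor:inverse}). The maps $F_d$ may be nowhere differentiable, and the ANNs which approximate them need not be injective. The analogous statement for permutations of $\{0,1\}^d$ is believed to be false, since it would exclude one-way permutations. We do not know whether \eqref{eq:density}, or the Hessian bound in case (b) of Theorem~\ref{thm:pde}, can be dropped.

We now comment on related work. Linear transport equations are treated in \cite{BCJW,Dahmen,LP}. Laakmann and Petersen \cite{LP} raise the question of nonlinear equations and doubt that their results carry over. The results for nonlinear first order equations that we know of rely on explicit representation formulas for special data \cite{DLM}, on convexity of the total cost as a function of the control \cite{KG}, or on a low space dimension combined with many parameters \cite{DM}. Pointwise evaluation along characteristics is an established numerical technique \cite{CDOY,NGK}, and our proof of case (a) can be read as a polynomial guarantee for a method of this kind. Inversion by fixed point iteration is standard for contractive perturbations of the identity \cite{Behrmann}, and Lipschitz inverses are approximated by ANNs in the context of inverse problems in \cite{LermaP}. Our proof of Theorem~\ref{thm:inverse} uses two ideas from the sampling literature. One is that isoperimetry transfers through measure preserving bi-Lipschitz maps \cite{ABGM}. The other is that a restricted Cheeger constant, estimated by means of a vector field, controls hitting times \cite{ZLC}.

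The article has three further sections. Section~\ref{sec:calculus} shows that approximation spaces are closed under randomized algorithms which query their members. Section~\ref{sec:inverse} proves Theorem~\ref{thm:inverse}. Section~\ref{sec:pde} proves Theorems~\ref{thm:pde} and~\ref{thm:sharp}.

\section{ANN calculus for randomized algorithms}\label{sec:calculus}

The algorithms in this article branch on the outcome of comparisons, so they are not compositions of Lipschitz maps. We formalize such algorithms in Subsection~\ref{sub:reductions} and convert them to ANNs in Subsection~\ref{sub:emulation}.

\subsection{Reductions between families}\label{sub:reductions}

For a power of two $N$ let $\G_N^n=N^{-1}\Z^n\cap[-N,N]^n$. An \emph{$N$-oracle} for $f\colon\R^n\to\R^m$ is a map $O\colon\G_N^n\to N^{-1}\Z^m$ which differs from $f$ by at most $2/N$ in each coordinate. Numbers are encoded in fixed point binary notation.

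\begin{definition}[Reductions]
A family $v$ reduces to finitely many moderate families $f^1,\dots,f^s$ if there is $K\in\N$ with the following property. For all $d,R\in\N$ and every power of two $N\ge(2dR)^K$ there is a Boolean circuit with at most $N^K$ wires, random input bits, and oracle gates. For every choice of $N$-oracles for $f^1_d,\dots,f^s_d$ and every input $x\in\G_N^{n_d}\cap B_R$, this circuit returns a vector within distance $1/R$ of $v_d(x)$ with probability at least $3/4$.
\end{definition}

Every algorithm which performs polynomially many bit operations, and evaluates the $f^i_d$ at polynomially bounded points with inverse polynomial accuracy, yields such circuits. Polynomially many real constants may be built in with polynomially many digits. If $\nabla f^i$ is moderate, then it can be evaluated with any inverse polynomial accuracy by difference quotients. We describe reductions in these terms from now on.

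\subsection{ANN emulations of reductions}\label{sub:emulation}

The next proof combines Adleman's derandomization \cite{Adleman} with the known device of shifted grids (cf., e.g., \cite{LSYZ}).

\begin{prop}[Closure under reductions]\label{prop:reduction}
Let $v$ be a moderate family which reduces to finitely many moderate families in $\AS$. Let $c\ge1$, $\gamma\ge0$ satisfy $\norm{v_d(x)}\le cd^c(1+\norm x)^\gamma$ for all $d$, $x$. Then $v\in\AS_\kappa$ for all $\kappa>\gamma$.
\end{prop}

\begin{proof}
An acyclic circuit of affine and ReLU gates can be turned into an ANN of polynomially related size, by passing values through layers as $s=\max\{s,0\}-\max\{-s,0\}$. We may therefore construct such circuits.

Fix $d$ and $\varepsilon$, and write $v_d\colon\R^n\to\R^m$. In this proof, polynomial means polynomial in $d/\varepsilon$. Choose a polynomially bounded $\varrho\ge1$ with $(1+\sqrt m)cd^c(2s)^\gamma\le\varepsilon s^\kappa$ for all $s\ge\varrho$, and let $M=cd^c(2\varrho)^\gamma$. An ANN with values in $[-M,M]^m$ has error at most $\varepsilon\norm x^\kappa$ outside $B_\varrho$. It suffices to find one with error at most $\varepsilon$ on $B_\varrho$.

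Let $R=\lceil\varrho+1+3\sqrt m/\varepsilon\rceil$. Choose a polynomially bounded power of two $N\ge R+\sqrt n$ which is admissible in the reduction, and such that $\norm{v_d(x)-v_d(x')}\le1/R$ for all $x,x'\in B_R$ with $\norm{x-x'}\le\sqrt n/N$.

First, we realize the oracles. Each queried function is approximated within $1/N$ on its grid by an ANN of polynomial size. On the grid this ANN takes finitely many values, and they are polynomially bounded. On this finite set, each binary digit of $s\mapsto\lfloor Ns\rfloor$ agrees with a continuous piecewise linear function with polynomially many pieces. Hence some $N$-oracle is realized exactly, as a map between binary codes, by an ANN of polynomial size.

Second, we remove the randomness. Run the reduction $k$ times independently and take coordinatewise medians. By Hoeffding's inequality, all coordinates are correct within $1/R$ with probability at least $1-e^{-k/8}$. There are at most $(2N^2+1)^n$ inputs. So for a polynomial $k$, one choice of the random bits works for all inputs. Boolean gates are realized exactly by ReLU gates. We obtain an ANN $A$ of polynomial size which maps the code of each $x\in\G_N^n\cap B_R$ to $v_d(x)$, up to $1/R$ in each coordinate.

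Third, we pass to real inputs $x\in B_\varrho$. Let $J=\lceil2MnR\rceil$. For $j\in\{0,\dots,J-1\}$ let $x^j$ be the grid point with coordinates $N^{-1}\lfloor Nx_i+j/J\rfloor$. Call $j$ bad if some $Nx_i+j/J$ has fractional part in $[1-1/J,1)$. At most $n$ indices are bad. For each $j$ there is an ANN of polynomial size, built from univariate piecewise linear functions, which maps $x$ to the code of $x^j$ whenever $j$ is not bad. Compose it with $A$, clip each output to $[-M,M]$, and average over $j$. The error in each coordinate is at most $2/R+2Mn/J\le3/R\le\varepsilon/\sqrt m$. This proves Proposition~\ref{prop:reduction}.
\end{proof}

\section{Inverse functions in approximation spaces}\label{sec:inverse}

We solve $F(x)=y$ by running the Metropolis algorithm for the potential $\norm{F(x)-y}$ at a fixed low temperature. In Subsection~\ref{sub:iso} we prove an isoperimetric inequality which shows that this potential has no traps. In Subsection~\ref{sub:hitting} we deduce a bound on the hitting time, and in Subsection~\ref{sub:closure} we prove Theorem~\ref{thm:inverse}.

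\subsection{An isoperimetric inequality}\label{sub:iso}

\begin{setting}\label{set:inverse}
Let $\alpha\in(0,1]$, let $K\ge\max\{d,3\}$ be an integer, and let $\delta\in[1/K,1]$. Let $F\colon\R^d\to\R^d$ be a homeomorphism under which Lebesgue measure has an image density $\mathfrak m>0$. Let $y\in\R^d$ satisfy $\norm{F(0)-y}\le K$, and let $\mathcal B$ be the closed ball with center $y$ and radius $\norm{F(0)-y}+2$. Assume that
\begin{enumerate}[(i)]
\item $F^{-1}(\mathcal B)\subseteq B_{K-1}$,
\item $\norm{F(x)-F(x')}\le K\norm{x-x'}^\alpha$ whenever $x\in F^{-1}(\mathcal B)$ and $\norm{x-x'}\le1$,
\item $\norm{F^{-1}(v)-F^{-1}(v')}\le K\norm{v-v'}^\alpha$ for all $v,v'\in\mathcal B$, and
\item $\mathfrak m(v)\le K\mathfrak m(v')$ for all $v,v'\in\mathcal B$ with $\norm{v-v'}\le1/K$.
\end{enumerate}
Let $\beta=K^4$, let $h$ be the largest integer power of two with $K(h\sqrt d)^\alpha\le1/\beta$, and let $\Lambda=h\Z^d\cap B_K$. Let $V\colon\Lambda\to\Z$ be any function with
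\[
\bigl|V(z)-\beta\norm{F(z)-y}\bigr|\le1\qquad(z\in\Lambda).
\]
Let $w(z)=2^{-V(z)}$, let $w(S)=\sum_{z\in S}w(z)$, and let
\[
\cA=\{z\in\Lambda\colon\beta\delta\le V(z)\le V(0)+\beta\}.
\]
Finally, let $\rho=h/(2d)$ and $s=(\rho/K)^{1/\alpha}$.
\end{setting}

Conditions (i)--(iv) remain true if $K$ is increased. For fixed $\alpha$, the numbers $1/h$ and $1/s$ are bounded by polynomials in $K$.

\begin{lemma}[Absence of traps]\label{lem:iso}
Assume Setting~\ref{set:inverse}. Then every lattice neighbor $z'$ of a point $z\in\cA$ belongs to $\Lambda$ and satisfies $|V(z)-V(z')|\le3$. Moreover, for all $S\subseteq\cA$ it holds that
\[
w(\partial S)\ge\frac{s}{48K}\,w(S),
\]
where $\partial S$ is the set of points of $S$ which have a lattice neighbor outside $S$.
\end{lemma}

\begin{proof}
Let $\psi(v)=2^{-\beta\norm{v-y}}$, and let $z\in\cA$. Then $F(z)\in\mathcal B$, so $\norm z\le K-1$. If $\norm{x-z}\le h\sqrt d$, then $x\in B_K$ and $\norm{F(x)-F(z)}\le1/\beta$. This gives the first assertion. For these $x$ it also gives
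\begin{equation}\label{eq:local}
\tfrac14w(z)\le\psi(F(x))\le4w(z),\qquad F(x)\in\mathcal B,\qquad\norm{F(x)-y}\ge\delta/2 .
\end{equation}

Next we replace $\mathfrak m$ by a regular density. Subdividing segments and using (iv), we get $\ln\mathfrak m(v)-\ln\mathfrak m(v')\le K^2\norm{v-v'}+\ln K$ on $\mathcal B$. Hence
\[
\ell(v)=\inf_{v'\in\mathcal B}\bigl(\ln\mathfrak m(v')+K^2\norm{v-v'}\bigr)
\]
is $K^2$-Lipschitz and satisfies $e^\ell\le\mathfrak m\le Ke^\ell$ on $\mathcal B$. Let $\nu$ be the measure on $\mathcal B$ with density $\psi e^\ell$.

Let $Q_z=z+[-h/2,h/2)^d$, $U=\bigcup_{z\in S}Q_z$, and $E=F(U)$. Let $E'$ be the image of $E$ under the radial shift
\[
v\mapsto v-s\,\frac{v-y}{\norm{v-y}} .
\]
Since $s\le h\le K^{-5}\le\delta/4$, \eqref{eq:local} shows that this map is injective on $E$ and that $E'\subseteq\mathcal B$. On $E$ its Jacobian determinant is $(1-s/\norm{v-y})^{d-1}\ge e^{-4K^2s}$. It multiplies $\psi$ by $2^{\beta s}$, and it multiplies $e^\ell$ by at least $e^{-K^2s}$. As $\beta\ln2-5K^2\ge1$, we obtain $\nu(E')\ge(1+s)\nu(E)$. The set $U'=F^{-1}(E'\setminus E)$ therefore satisfies
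\begin{equation}\label{eq:gain}
\int_{U'}\psi(F(x))\,dx\ge\nu(E'\setminus E)\ge s\,\nu(E)
\ge\frac sK\int_U\psi(F(x))\,dx\ge\frac{s}{4K}\,h^dw(S).
\end{equation}

Let $x\in U'$. Then $x\notin U$, and by (iii) some point of $U$ lies within distance $Ks^\alpha=\rho$ of $x$. The lattice points $z$ for which $Q_z$ meets $x+[-\rho,\rho]^d$ form a connected lattice box. This box contains a point of $S$ and a point outside $S$, so it contains a point of $\partial S$. Thus $U'$ is covered by the cubes $z+[-h/2-\rho,h/2+\rho]^d$, $z\in\partial S$. Each of these has volume $(1+1/d)^dh^d\le3h^d$ and lies within distance $h\sqrt d$ of its center. By \eqref{eq:local}, the left side of \eqref{eq:gain} is at most $12h^dw(\partial S)$. This proves Lemma~\ref{lem:iso}.
\end{proof}

\subsection{A hitting time estimate}\label{sub:hitting}

\begin{prop}[Inversion by a random walk]\label{prop:walk}
For every $\alpha\in(0,1]$ there is $K_0\in\N$ such that the following holds. Assume Setting~\ref{set:inverse} with $K\ge K_0$. Then a randomized algorithm, using at most $K^{K_0}$ bit operations and evaluations of $V$, returns with probability at least $3/4$ a point $z\in B_K$ with $\norm{F(z)-y}\le2\delta$.
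\end{prop}

\begin{proof}
Every $z\in\Lambda$ with $V(z)<\beta\delta$ is a valid answer, so we may assume that $0\in\cA$. Let $a$ be the power of two in $(1/(8d),1/(4d)]$. Consider the Markov chain on $\Lambda$ which moves from $z$ to each lattice neighbor $z'\in\Lambda$ with probability
\[
P(z,z')=a\min\{1,w(z')/w(z)\}
\]
and otherwise stays at $z$. It is reversible with respect to $w$, and $P(z,z)\ge1/2$. Start it at $0$ and stop when it leaves $\cA$. By Lemma~\ref{lem:iso}, each step needs $O(\log(2d))$ random bits, and every $S\subseteq\cA$ satisfies
\begin{equation}\label{eq:flow}
\sum_{z\in S,\,z'\notin S}w(z)P(z,z')\ge\frac{w(\partial S)}{64d}\ge\phi\,w(S),
\qquad\text{where }\phi=\frac{s}{2^{12}K^2}.
\end{equation}

We recall the argument for Cheeger's inequality (cf.\ \cite{LS}). Let $f\colon\Lambda\to\R$ vanish outside $\cA$. Write $\norm f_w^2=\sum_zw(z)f(z)^2$ and
\[
\mathcal E(f)=\sum_{\{z,z'\}}w(z)P(z,z')(f(z)-f(z'))^2,
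\]
where the sum runs over lattice edges. Integrating \eqref{eq:flow} over the superlevel sets of $f^2$ and applying the Cauchy--Schwarz inequality gives
\[
\phi\norm f_w^2\le\sum_{\{z,z'\}}w(z)P(z,z')\,|f(z)^2-f(z')^2|\le\mathcal E(f)^{1/2}\norm f_w .
\]
The restriction of $P$ to $\cA$ is self-adjoint and positive semidefinite on $\ell^2(w)$. Its norm is therefore at most $1-\phi^2$. Since $w\le1$ on $\cA$ and $V(0)\le\beta K+1$, the chain stays in $\cA$ for $n$ steps with probability at most
\begin{equation}\label{eq:stay}
\bigl(w(\cA)/w(0)\bigr)^{1/2}e^{-n\phi^2}\le\bigl(|\Lambda|\,2^{\beta K+1}\bigr)^{1/2}e^{-n\phi^2}.
\end{equation}
Reversibility gives $P^k(0,z)\le w(z)/w(0)$ for all $k$. So the chain reaches $\{V>V(0)+\beta\}$ within $n$ steps with probability at most
\begin{equation}\label{eq:escape}
n\,|\Lambda|\,2^{-\beta}.
\end{equation}

Take $n=\lceil K^6/\phi^2\rceil$, which is polynomial in $K$. We have $\ln|\Lambda|\le d\ln(3K/h)=O(K\ln K)$, with a constant depending only on $\alpha$. Hence \eqref{eq:stay} and \eqref{eq:escape} are both at most $1/8$ for large $K$. With probability at least $3/4$ the chain thus stops within $n$ steps at a point with $V<\beta\delta$. This proves Proposition~\ref{prop:walk}.
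\end{proof}

\subsection{Closure under inversion}\label{sub:closure}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Let $d,R\in\N$ and $y\in B_R$. By the hypotheses, there are $\alpha\in(0,1]$, independent of $d$ and $R$, and a number $K'$, polynomial in $dR$, such that $\norm{F_d(0)-y}\le K'$ and (i)--(iv) of Setting~\ref{set:inverse} hold for $F_d$ with $K'$ in place of $K$. Choose an inverse polynomial $\delta$ with $K'(2\delta)^\alpha\le1/R$. Then choose a polynomially bounded integer $K\ge\max\{K',K_0,d,3,1/\delta\}$.

A sufficiently accurate oracle for $F_d$ determines an admissible function $V$. By Proposition~\ref{prop:walk} we find, with probability at least $3/4$, a point $z$ with $\norm{F_d(z)-y}\le2\delta$. It satisfies $\norm{z-F_d^{-1}(y)}\le1/R$. So $(F_d^{-1})_{d\in\N}$ reduces to $(F_d)_{d\in\N}$, and Proposition~\ref{prop:reduction} applies.
\end{proof}

\begin{cor}[Transport maps and diffeomorphisms]\label{cor:inverse}
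Let $F_d\colon\R^d\to\R^d$, $d\in\N$, be homeomorphisms such that $(F_d)_{d\in\N}$ and $(F_d^{-1})_{d\in\N}$ are moderate. Assume one of the following.
\begin{enumerate}[(i)]
\item There are moderate real-valued families $\varphi$, $\chi$ such that $F_d$ maps the measure $e^{-\varphi_d(x)}dx$ to $e^{-\chi_d(x)}dx$. This includes the case that $F_d$ preserves volume.
\item The $F_d$ are $C^1$-diffeomorphisms, and $(DF_d)_{d\in\N}$ and $(D(F_d^{-1}))_{d\in\N}$ are moderate.
\end{enumerate}
Then $(F_d)_{d\in\N}\in\AS$ if and only if $(F_d^{-1})_{d\in\N}\in\AS$.
\end{cor}

\begin{proof}
Both conditions are symmetric in $F_d$ and $F_d^{-1}$, so it suffices to verify \eqref{eq:density}. In case (i), the family $\ln\mathfrak m_d=\varphi_d\circ F_d^{-1}-\chi_d$ is moderate. In case (ii), we have $\mathfrak m_d=|\det(DF_d\circ F_d^{-1})|^{-1}$, and we use the inequality
\begin{equation}\label{eq:det}
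|\det A'|\le|\det A|\exp\bigl(d\,\norm{A^{-1}}\,\norm{A'-A}\bigr),
\end{equation}
valid for $d\times d$ matrices $A$, $A'$ with $A$ invertible.
\end{proof}

\section{Application to nonlinear first order PDEs}\label{sec:pde}

In Subsection~\ref{sub:char} we reduce the evaluation of a classical solution to the search for a characteristic which ends near a given point. We solve this problem for convex Hamiltonians in Subsection~\ref{sub:convex} and for nonconvex ones in Subsection~\ref{sub:nonconvex}. The closure results follow in Subsection~\ref{sub:flows}, and Subsection~\ref{sub:shock} treats times after the first shock.

In Subsections~\ref{sub:char}--\ref{sub:nonconvex} we assume \eqref{eq:data}, omit the index $d$, and write $H_x$, $H_z$, $H_p$ for the partial gradients of $H$. The letter $C$ denotes constants which depend only on $c$ and $T$. We set
\[
r=(c+2)e^{3cT}.
\]

\subsection{Characteristics}\label{sub:char}

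The characteristic vector field of \eqref{eq:pde} is
\[
b(x,z,p)=\bigl(H_p,\ \ip p{H_p}-H,\ -H_x-H_zp\bigr).
\]
On each set $\{\norm p\le a\}$ it is Lipschitz, with a constant depending only on $a$ and $c$. This is immediate from \eqref{eq:data}, except for the dependence of the middle component on $p$. For fixed $(x,z)$, the increment of that component between $p'$ and $p$ equals
\[
\ip p{H_p(p)-H_p(p')}-\bigl[H(p)-H(p')-\ip{H_p(p')}{p-p'}\bigr],
\]
and both terms are controlled by the Lipschitz constant of $H_p$.

Along trajectories of $b$ we have $\norm{\dot p}\le2c(1+\norm p)$. Hence trajectories exist for all times. Let $(X_t(q),Z_t(q),P_t(q))$ be the trajectory which starts at $(q,g(q),\nabla g(q))$. Then $\norm{P_t(q)}<r$ for $t\in[0,T]$. Gronwall's inequality, applied in both time directions, gives
\begin{equation}\label{eq:bilip}
C^{-1}\norm{q-q'}\le\norm{(X_t,Z_t,P_t)(q)-(X_t,Z_t,P_t)(q')}\le C\norm{q-q'}
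\end{equation}
and $\norm{(X_t,Z_t,P_t)(q)}\le C(d^c+\norm q)$ for $t\in[0,T]$.

The next lemma is classical for $C^2$ solutions. For $C^1$ solutions with strictly convex Hamiltonians see \cite{Fathi}. We include a proof which covers the cases needed here.

\begin{lemma}[Characteristics of classical solutions]\label{lem:char}
Let $u\in C^1([0,T]\times\R^d,\R)$ solve \eqref{eq:pde} with $u(0,\cdot)=g$. Assume that $H$ is convex in $p$ or that $u$ is $C^2$. Then for all $t\in[0,T]$ the map $X_t$ is onto, and for all $q\in\R^d$ it holds that
\[
Z_t(q)=u(t,X_t(q))\qquad\text{and}\qquad P_t(q)=\nabla_xu(t,X_t(q)).
\]
In particular, $u(t,\cdot)$ is $r$-Lipschitz and $|u(t,0)|\le Cd^c$.
\end{lemma}

\begin{proof}
By Peano's theorem, through each point of $[0,T]\times\R^d$ there passes a maximal solution of $\dot x=H_p(x,u(t,x),\nabla_xu(t,x))$. For $e\in\R^d$ and $s\ge0$ put $x^s=x+se$, $z^s=u(t,x^s)$, $p^s=\nabla_xu(t,x^s)$, and write $w=(x,z,p)$ for the values at $s=0$. Equation \eqref{eq:pde} gives $\dot z=\ip p{H_p(w)}-H(w)$ and
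\begin{align*}
\tfrac{d}{dt}(z^s-z)={}&-\bigl[H(x^s,z^s,p^s)-H(x,z,p^s)\bigr]\\
&-\bigl[H(x,z,p^s)-H(w)-\ip{H_p(w)}{p^s-p}\bigr].
\end{align*}
The second bracket is nonnegative if $H$ is convex in $p$, and it is $O(s^2)$ locally uniformly if $u$ is $C^2$. Integrate over $[t_1,t_2]$, divide by $s$, and let $s\downarrow0$. This yields
\[
\ip e{p(t_2)-p(t_1)}\le-\int_{t_1}^{t_2}\ip e{H_x(w)+H_z(w)p}\,dt .
\]
Replacing $e$ by $-e$ shows that equality holds. So $w$ is a trajectory of $b$. It cannot blow up, so it is defined on all of $[0,T]$. By uniqueness it equals $(X_t,Z_t,P_t)(x(0))$. Starting from $(0,q)$ gives the two identities, and starting from $(t,x)$ gives surjectivity. This proves Lemma~\ref{lem:char}.
\end{proof}

\subsection{Convex Hamiltonians}\label{sub:convex}

We use a discrete version of Herglotz' variational principle (cf.\ \cite{CCJWY}). The action is in general not convex, but we only need an approximate critical point, and gradient descent finds one. The next proposition makes no assumption on the solution of \eqref{eq:pde}.

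\begin{prop}[Characteristics with a prescribed endpoint]\label{prop:convex}
Assume that $H$ is convex in $p$. Let $R\in\N$, $x\in B_R$, $\delta\in(0,1]$. Then a deterministic algorithm computes $q\in\R^d$ and $\zeta\in\R$ with
\[
\norm{X_T(q)-x}+|Z_T(q)-\zeta|\le\delta .
\]
Its running time, the size of the points at which it evaluates $H$ and $g$, and the reciprocal accuracy of these evaluations are polynomial in $dR/\delta$.
\end{prop}

\begin{proof}
Let $M=d^c+R$, $\eta\in(0,1]$, $n\in\N$, and $h=T/n\le1/(2c)$. We choose $\eta$ and $n$ at the end.

\emph{Step 1: the discrete action.} Define
\[
L(x',z,v)=\max_{\norm p\le r}\Bigl(\ip pv-H(x',z,p)-\tfrac\eta2\norm p^2\Bigr).
\]
By strong concavity, the maximizer $\pi(x',z,v)$ is unique and $(C/\eta)$-Lipschitz. By the envelope theorem, $\nabla L=(-H_x,-H_z,\pi)$, where the derivatives of $H$ are evaluated at $(x',z,\pi)$. So $\nabla L$ is bounded by $C$ and is $(C/\eta)$-Lipschitz.

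For $\xi=(x_0,\dots,x_{n-1})\in\R^{nd}$ put $x_n=x$ and
\[
v_k=\frac{x_{k+1}-x_k}h,\qquad z_0=g(x_0),\qquad z_{k+1}=z_k+hL(x_k,z_k,v_k),\qquad J(\xi)=z_n .
\]
Let $p_{-1}=\nabla g(x_0)$, $p_k=\pi(x_k,z_k,v_k)$, and $w_k=(x_k,z_k,p_k)$. The numbers $\lambda_k=\prod_{j=k}^{n-1}(1-hH_z(w_j))$, with $\lambda_n=1$, lie in $[e^{-2cT},e^{cT}]$. The chain rule gives, for $0\le k<n$,
\begin{equation}\label{eq:grad}
\nabla_{x_k}J=\lambda_{k+1}\bigl(p_{k-1}-p_k-hH_x(w_k)-hH_z(w_k)p_{k-1}\bigr).
\end{equation}
Each factor in \eqref{eq:grad} is bounded by $C$. Each is also Lipschitz in $\xi$, with a constant polynomial in $n/\eta$. Hence $\nabla J$ is bounded by $C\sqrt n$ and is $\Gamma$-Lipschitz for a power of two $\Gamma$ which is polynomial in $n/\eta$.

\emph{Step 2: coercivity.} We claim that for all $\xi$
\begin{equation}\label{eq:coercive}
J(\xi)\ge e^{-2cT}\norm{x_0}-CM,\qquad\text{while}\qquad J(x,\dots,x)\le CM .
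\end{equation}
Let $D=r^2+\max_{\norm p\le r}|H(0,0,p)|\le Cd^c$. By \eqref{eq:data}, $|L(x,z,0)|\le c(1+r)\norm x+c|z|+D$. This gives the second bound.

For the first bound, define
\[
a_0=c+1,\qquad a_{k+1}=a_k+hc(2+a_k+a_{k+1}).
\]
Then $1+a_{k+1}=(1+a_k)(1+hc)/(1-hc)\le(1+a_k)e^{3hc}$, so $a_k<r$ for all $k\le n$. Testing the maximum which defines $L$ with a vector of length $a_{k+1}$ in the direction of $v_k$ gives
\[
hL(x_k,z_k,v_k)\ge a_{k+1}\norm{x_{k+1}-x_k}-hc(1+a_{k+1})\norm{x_k}-hc|z_k|-hD .
\]
Put $y_k=z_k+a_k\norm{x_k}$. The triangle inequality, the bound $|z_k|\le|y_k|+a_k\norm{x_k}$, and the recursion for $a_k$ imply
\[
y_{k+1}\ge y_k-hc|y_k|-hD,\qquad y_0\ge\norm{x_0}-|g(0)| .
\]
The function $y\mapsto y-hc|y|$ is increasing. Induction therefore yields
\[
y_k\ge(1-hc)^k\norm{x_0}-(1+hc)^k\bigl(|g(0)|+khD\bigr).
\]
Since $J=y_n-a_n\norm x$, this proves \eqref{eq:coercive}.

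\emph{Step 3: descent.} At polynomially bounded points, $L$ can be evaluated with any inverse polynomial accuracy. Indeed, projected gradient ascent in $p$ with a suitable constant step size is a contraction with factor $1-\eta/C$. It needs polynomially many steps and amplifies evaluation errors by at most $C/\eta$. Errors in the recursion for $z_k$ are amplified by at most $e^{cT}$. So $J$, and by difference quotients $\nabla J$, can be evaluated in the same sense.

Let $\theta=e^{-2cT}h\eta$, and start from $\xi=(x,\dots,x)$. Compute a dyadic vector $G$ with $\norm{G-\nabla J(\xi)}\le\theta/4$. If $\norm G\le3\theta/4$, stop. Otherwise replace $\xi$ by $\xi-G/\Gamma$ and repeat. Each such step lowers $J$ by at least
\[
\Gamma^{-1}\bigl(\ip{\nabla J(\xi)}G-\tfrac12\norm G^2\bigr)\ge\frac{\norm G^2}{6\Gamma}\ge\frac{\theta^2}{11\Gamma}.
\]
By \eqref{eq:coercive}, the iteration stops after $O(M\Gamma/\theta^2)$ steps. All iterates are polynomially bounded because $\nabla J$ is. The final point satisfies
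\[
\norm{\nabla J(\xi)}\le\theta\qquad\text{and}\qquad\norm{x_0}\le CM .
\]

\emph{Step 4: the final point follows a characteristic.} By \eqref{eq:grad},
\begin{equation}\label{eq:adjoint}
\norm{p_k-p_{k-1}+hH_x(w_k)+hH_z(w_k)p_{k-1}}\le h\eta\qquad(0\le k<n).
\end{equation}
Consequently $\norm{p_k}\le\norm{p_{k-1}}+hc(2+\norm{p_{k-1}}+\norm{p_k})$. Induction gives $\norm{p_k}\le a_{k+1}<r$. The constraint in the definition of $L$ is thus inactive, so that
\begin{equation}\label{eq:state}
\begin{aligned}
x_{k+1}-x_k&=h\bigl(H_p(w_k)+\eta p_k\bigr),\\
z_{k+1}-z_k&=h\bigl(\ip{p_k}{H_p(w_k)}-H(w_k)+\tfrac\eta2\norm{p_k}^2\bigr).
\end{aligned}
\end{equation}
From \eqref{eq:adjoint} and \eqref{eq:state} we get, for $k\le n-2$,
\[
\norm{w_{k+1}-w_k-hb(w_k)}\le Ch\bigl(\eta+\norm{w_{k+1}-w_k}\bigr).
\]
For $h$ below a constant, this implies $\norm{w_{k+1}-w_k}\le Ch(M+\norm{w_k})$. As $\norm{w_0}\le CM$, Gronwall's inequality gives $\norm{w_k}\le CM$ for all $k$. Hence $(w_k)$ satisfies the Euler scheme for $b$ with defect at most $Ch(\eta+hM)$ per step. By \eqref{eq:state}, the same holds for the first two components in the last step.

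Let $q=x_0$. The exact trajectory $(X,Z,P)(q)$ satisfies the Euler scheme with defect at most $Ch^2M$. By \eqref{eq:adjoint} with $k=0$, it starts within distance $Ch$ of $w_0$. Both sequences stay in $\{\norm p\le r\}$, where $b$ is $C$-Lipschitz. Another application of Gronwall's inequality yields
\[
\norm{X_T(q)-x}+|Z_T(q)-J(\xi)|\le C(\eta+hM).
\]
Choose $\eta$ and $hM$ as small multiples of $\delta$, and let $\zeta$ approximate $J(\xi)$ within $\delta/2$. This proves Proposition~\ref{prop:convex}.
\end{proof}

\subsection{Nonconvex Hamiltonians}\label{sub:nonconvex}

Without convexity there is no action to descend on. A one-sided Hessian bound also does not control the inverse of $X_T$. We therefore invert a slightly tilted map, in the spirit of Minty's parametrization of monotone graphs \cite{Minty}.

\begin{prop}[Inversion of a tilted characteristic map]\label{prop:nonconvex}
Assume the hypotheses of Theorem~\ref{thm:pde}, with condition (b) and $t=T$. Then the conclusion of Proposition~\ref{prop:convex} holds for a randomized algorithm which succeeds with probability at least $3/4$.
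\end{prop}

\begin{proof}
Let $\mu=cd^c$ and $\tau=\min\{1/(4\mu),\delta/(4r)\}$, and define
\[
Y(q)=X_T(q)-\tau S^{\top}P_T(q).
\]
Write $\Delta$ for increments between two points $q$ and $q'$. By Lemma~\ref{lem:char} and condition (b), we have $\ip{S\Delta X_T}{\Delta P_T}\le\mu\norm{\Delta X_T}^2$. Therefore
\[
\norm{\Delta Y}^2\ge(1-2\tau\mu)\norm{\Delta X_T}^2+\tau^2\norm{\Delta P_T}^2
\ge\tau^2\bigl(\norm{\Delta X_T}^2+\norm{\Delta P_T}^2\bigr).
\]
Lemma~\ref{lem:char} also gives $|\Delta Z_T|\le r\norm{\Delta X_T}$. With \eqref{eq:bilip} we obtain
\[
C^{-1}\tau\norm{q-q'}\le\norm{Y(q)-Y(q')}\le C\norm{q-q'} .
\]
The image of $Y$ is closed, and it is open by invariance of domain. So $Y$ is a homeomorphism of $\R^d$.

By (b), the field $b$ is $C^1$ and its derivative is moderate. This derivative is bounded by $C$ on $\{\norm p\le r\}$. The variational equation and Gronwall's inequality show that $Y$ is $C^1$ and that $DY$ is H\"older continuous on each ball $B_{R'}$. The exponent is fixed, and the constant is polynomial in $dR'$. Moreover, $\norm{(DY)^{-1}}\le C/\tau$. By \eqref{eq:det}, the conditions of Setting~\ref{set:inverse} hold for $F=Y$ and $y=x$, with $\alpha=1$, with $\delta/8$ in place of $\delta$, and with $K$ polynomial in $dR/\delta$.

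The Euler scheme for $b$ evaluates $Y$ and $Z_T$ deterministically, with any inverse polynomial accuracy and at polynomial cost. This provides the function $V$. With probability at least $3/4$, Proposition~\ref{prop:walk} yields $q\in B_K$ with $\norm{Y(q)-x}\le\delta/4$. Then $\norm{X_T(q)-x}\le\delta/4+\tau r\le\delta/2$. Finally, let $\zeta$ approximate $Z_T(q)$ within $\delta/2$. This proves Proposition~\ref{prop:nonconvex}.
\end{proof}

\subsection{Nonlinear flows in approximation spaces}\label{sub:flows}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
We may assume that $t=T$. The families $(H_d)_{d\in\N}$ and $(g_d)_{d\in\N}$ are moderate by \eqref{eq:data}. By Lemma~\ref{lem:char}, the family $(u_d(T,\cdot))_{d\in\N}$ is moderate and satisfies $|u_d(T,x)|\le Cd^c(1+\norm x)$. Let $(q,\zeta)$ be the output of Proposition~\ref{prop:convex} in case (a), and a successful output of Proposition~\ref{prop:nonconvex} in case (b). Lemma~\ref{lem:char} gives
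\[
|u_d(T,x)-\zeta|\le r\norm{x-X_T(q)}+|Z_T(q)-\zeta|\le r\delta .
\]
With $\delta=1/(rR)$, this is a reduction of $(u_d(T,\cdot))_{d\in\N}$ to $(H_d)_{d\in\N}$ and $(g_d)_{d\in\N}$. Proposition~\ref{prop:reduction} with $\gamma=1$ completes the argument.
\end{proof}

Conservation laws in general violate the bound on $\partial_zH$ in \eqref{eq:data}. For them the implicit equation has a single unknown, and bisection is enough.

\begin{prop}[Quasilinear flows]\label{prop:quasi}
Let $T,c\in(0,\infty)$. Let $f_d\colon\R^{d+1}\to\R^d$, $\sigma_d\colon\R^{d+1}\to\R$, and $g_d\colon\R^d\to\R$, $d\in\N$, be $c$-Lipschitz, be bounded by $cd^c$ at the origin, and form families in $\AS$. Let $u_d\in C^1([0,T]\times\R^d,\R)$ satisfy $u_d(0,\cdot)=g_d$ and
\[
\partial_tu_d+\ip{f_d(x,u_d)}{\nabla_xu_d}=\sigma_d(x,u_d).
\]
If $(u_d(T,\cdot))_{d\in\N}$ is moderate, then it belongs to $\AS$.
\end{prop}

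\begin{proof}
Let $\Psi_t$ be the flow of $(f_d,\sigma_d)$ on $\R^{d+1}$. If $\dot x=f_d(x,u_d(t,x))$, then $(x,u_d(t,x))$ is a trajectory of this flow. So $\Psi_t$ maps the graph of $g_d$ onto the graph of $u_d(t,\cdot)$. By uniqueness and continuity it preserves the two sides of the graph.

Fix $x\in B_R$. For $z\in\R$ let $(x_0,z_0)=\Psi_{-T}(x,z)$ and $W(z)=z_0-g_d(x_0)$. The function $W$ is $C$-Lipschitz and has the sign of $z-u_d(T,x)$. The Euler scheme evaluates it within $\delta$ at polynomial cost.

Apply bisection on a polynomially bounded interval which contains $u_d(T,x)$, and stop when the computed value of $|W|$ is at most $2\delta$. Until then all computed signs are correct. So we stop after logarithmically many steps, at a point $z$ with $|W(z)|\le3\delta$. The point $\Psi_T(x_0,g_d(x_0))$ lies on the graph of $u_d(T,\cdot)$, within distance $C\delta$ of $(x,z)$. Since the solution is moderate, an inverse polynomial $\delta$ gives $|z-u_d(T,x)|\le1/R$. Proposition~\ref{prop:reduction} now applies.
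\end{proof}

\subsection{Hardness after the first shock}\label{sub:shock}

In the following example the first shock is the moment at which a convex quadratic program turns into a concave one. The hardness of concave quadratic programming goes back to \cite{Sahni}. We use the standard encoding of satisfiability by independent sets (cf.\ \cite{Karp}).

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $n\ge0$ be maximal with $24n^3\le d$. A clause is an ordered triple of literals in $n$ variables. Form a graph with one vertex for each of the three positions in each of the $8n^3$ clauses. Join two vertices if they belong to the same clause or carry complementary literals. Add isolated vertices until there are $d$ vertices. Let
\[
Q=\{s\in[0,1]^d\colon s_i+s_j\le1\text{ for all edges }\{i,j\}\},\qquad
\Pi=\bigl\{(2s-\mathbf 1)/\sqrt d\colon s\in Q\bigr\}\subseteq B_1,
\]
and define
\[
g_d(x)=\min_{y\in\Pi}\bigl(\tfrac12\norm y^2-\ip xy\bigr).
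\]
Then $-\nabla g_d$ is the Euclidean projection onto $\Pi$, so \eqref{eq:data} holds with $c=1$. Convex quadratic programs with rational data can be solved in polynomial time \cite{KTK}. Hence Proposition~\ref{prop:reduction}, used without oracles, shows that $(g_d)_{d\in\N}\in\AS$. In the same way $(H_d)_{d\in\N}\in\AS$.

The viscosity solution is given by the Hopf--Lax formula \cite[Section~10.3.4]{Evans}. Exchanging two minima, we get
\begin{equation}\label{eq:hopf}
u_d(t,x)=\min_{q\in\R^d}\Bigl(g_d(q)+\frac{\norm{x-q}^2}{2t}\Bigr)
=\min_{y\in\Pi}\Bigl(\frac{1-t}2\norm y^2-\ip xy\Bigr).
\end{equation}
For $t<1$ the last minimizer is the projection of $x/(1-t)$ onto $\Pi$. It is unique and continuous in $(t,x)$, so $u_d$ is $C^1$ on $[0,1)\times\R^d$. Together with Theorem~\ref{thm:pde} this proves (i).

Now let $t>1$. The last minimum in \eqref{eq:hopf} is attained at a vertex of $\Pi$. All vertices of $Q$ lie in $\{0,\frac12,1\}^d$ (see \cite{NT}). The integral ones are the indicator vectors of independent sets, and they give $\norm y^2=1$. The others give $\norm y^2\le1-1/d$. Hence, if $\norm x\le(t-1)/(4d)$, the minimum is attained at an integral vertex.

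Consider a formula with $m$ distinct clauses. Let $e\in\{0,1\}^d$ indicate the $3m$ vertices of these clauses, and let $\omega$ be the size of a largest independent set among them. Then $\omega\le m$, with equality if and only if the formula is satisfiable. With $\vartheta=(t-1)/(4d^{3/2})$ we obtain
\[
u_d(t,\vartheta e)=-\frac{t-1}2-\frac{t-1}{4d^2}\,(2\omega-3m).
\]
So the integer $m-\omega$ is an affine function of $e$ and $u_d(t,\vartheta e)$, with coefficients polynomial in $d$. The points $\vartheta e$ are bounded uniformly in $d$. If $(u_d(t,\cdot))_{d\in\N}\in\AS$, then an ANN of polynomial size computes $m-\omega$ from $e$ within $1/3$. Two further ReLU units decide satisfiability.

If the parameters of this ANN are bounded by the exponential of a polynomial in $d$, then so is the amplification of rounding errors on inputs in $\{0,1\}^d$. The ANN can then be evaluated accurately enough with polynomially many binary digits. This gives Boolean circuits of polynomial size for 3-SAT, and proves (ii).
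\end{proof}

\end{document}
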